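# Link failures remove the step size condition in distributed dual averaging for concave minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work asks whether distributed dual averaging needs a small step size. We consider concave costs on a strongly convex set, a class that includes principal component analysis (PCA), over Bernoulli and gossip networks. Suppose that the total cost has an interior maximizer and that a generic nondegeneracy condition holds. We prove that the agents then approach consensus and stationarity for every step size. Unless they approach a maximizer, the squared suboptimality measure of the last iterate decays at rate $\mathcal O(1/t^2)$. For PCA, the iterates converge almost surely, and a large step size with a randomly perturbed initialization yields a principal eigenvector. Finally, we give a problem on which the algorithm oscillates forever over a complete graph, yet converges once the links fail with any positive probability below one.

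## 1. Introduction

In distributed optimization, agents minimize a sum of private costs by communicating with their neighbors. Choosing the step size is a persistent difficulty. Safe values depend on the smoothness of all the costs and on the mixing rate of the network, which no single agent knows.

This work concerns distributed dual averaging (DDA), introduced by Duchi et al. (2012), in the gradient tracking form analyzed by Liu et al. (2022). The latter authors proved an $\mathcal O(1/t)$ rate for nonconvex problems over stochastic networks. Their condition on the step size $a$ implies $aL<6/11$, where $L$ is the smoothness constant. Their PCA experiment uses $a=1$, which violates this bound as soon as one data row has norm $0.53$ or more, and they report convergence over a wide range of parameters. We ask: *on this problem and this network, is any upper bound on $a$ needed?*

The analyses of constant-step gradient tracking that we know all impose one. This includes the refined results for fixed networks (Koloskova et al., 2021; Alghunaim and Yuan, 2022) and for time-varying networks (Alghunaim, 2026). Methods designed for distributed PCA attain linear rates, but need a small step size (Gang and Bajwa, 2022) or sufficiently many communication rounds per iteration (Ye and Zhang, 2021; Aguié et al., 2026). Stochastic approximation methods prescribe vanishing step sizes (Bianchi and Jakubowicz, 2013).

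Three centralized results are also relevant. Journée et al. (2010) showed that concave minimization by successive linearization needs no step size. Huang et al. (2017) showed that curvature of the constraint stabilizes follow-the-leader when the accumulated gradient is large. We use both ideas. The new difficulty is that disagreement among the agents can keep the accumulated gradient bounded forever. Anagnostides et al. (2026) showed that continuous-time dual averaging can stay away from stationarity, so we prove stationarity separately from the decay of the suboptimality measure.

Our contributions are as follows. First, we remove the step size condition for a class of concave problems (Theorem 1). The key step shows that suitable sequences of link failures turn disagreement into a large common dual variable. Second, we prove convergence of the iterates for PCA, with an explicit rate (Theorem 2). Third, we show that Theorem 1 is false without link failures (Theorem 3).

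*Notation.* The normal cone to $\mathcal X$ at $x$ is $\mathcal N_{\mathcal X}(x)$. Local vectors $z_i\in\mathbb R^m$ are stacked as the rows of $\mathbf z$, which carries the Frobenius norm. Square matrices carry the spectral norm. We write $J=\mathbf 1\mathbf 1^T/n$, $\bar z=n^{-1}\sum_i z_i$ and $\tilde{\mathbf z}=(I-J)\mathbf z$. Constants $C$ may depend on the problem, the algorithm's parameters and the law of the network, but not on time or the state.

## 2. Problem Statement

### 2.1 Optimization problem

For $n\ge2$ agents, consider
$$\min_{x\in\mathcal X}\Big\{f(x):=\frac1n\sum_{i=1}^nf_i(x)\Big\},$$
where $\mathcal X\subset\mathbb R^m$ is compact and convex with nonempty interior. A point $x\in\mathcal X$ is stationary exactly when
$$\operatorname{gap}(x):=\max_{x'\in\mathcal X}\langle\nabla f(x),x-x'\rangle=0.$$

**Assumption 1.** The set $\mathcal X$ is strongly convex: for some $R>0$,
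$$\langle p,x-x'\rangle\ge\frac{\|p\|}{2R}\|x-x'\|^2\qquad\forall x,x'\in\mathcal X,\ p\in\mathcal N_{\mathcal X}(x).$$

The unit ball satisfies this with $R=1$. For $p\neq0$, let $v(p)$ be the unique maximizer of $\langle p,\cdot\rangle$ on $\mathcal X$. Every boundary point has this form, and $v$ is $R$-Lipschitz on the unit sphere.

**Assumption 2.** Each $f_i$ is concave and continuously differentiable on an open convex set $\mathcal U\supset\mathcal X$, with $L$-Lipschitz gradient on $\mathcal X$. The function $f$ has a maximizer $x^\circ$ in the interior of $\mathcal X$.

**Assumption 3.** For every $S\subseteq\{1,\dots,n\}$ and every unit vector $p$,
$$b_S(p):=\sum_{i\in S}\nabla f_i(v(p))+\sum_{i\notin S}\nabla f_i(v(-p))\ne0.$$

Assumption 3 is generic. Each $b_S$ is a Lipschitz map from the unit sphere to $\mathbb R^m$, so its range has measure zero. The assumption therefore holds after adding almost any linear function to $f_1$.

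Taking $S=\{1,\dots,n\}$ shows that $\nabla f\ne0$ on $\partial\mathcal X$. Since $x^\circ$ maximizes $f$ on all of $\mathcal U$, it follows that
$$2\kappa:=f(x^\circ)-\max_{\partial\mathcal X}f>0.\tag{1}$$

### 2.2 Communication network

**Assumption 4.** The mixing matrices $P^{(t)}$ are i.i.d., nonnegative and doubly stochastic. Their law has finite support $\mathcal P$, which contains:

- i) for each agent $i$, a matrix with positive diagonal and $p_{ii}=1$;
- ii) for each edge $\{i,j\}$ of some spanning tree $\mathcal T$, a matrix $I-\alpha_{ij}(e_i-e_j)(e_i-e_j)^T$ with $0<\alpha_{ij}<1$.

Thus each agent is sometimes isolated, and each tree edge is sometimes the only active link. This covers Bernoulli networks on any connected graph, with activation probabilities in $(0,1)$ and stochastic Laplacian weights $I-\alpha\mathcal L^{(t)}$, $0<\alpha<1$. It also covers pairwise gossip on any connected graph other than a star.

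No doubly stochastic matrix lengthens a vector, and every nonconstant vector is strictly shortened by some matrix in ii). Hence there is $\beta\in(0,1)$ such that
$$\mathbb E\|P^{(t)}q\|^2\le\beta^2\|q\|^2\qquad\forall q\perp\mathbf 1.\tag{2}$$
This is the mixing condition of Liu et al. (2022).

## 3. Dual Averaging Algorithm for Concave Optimization

In this section, we establish two properties of the centralized algorithm that hold for every $a>0$.

A *proximal function* is a differentiable, $a^{-1}$-strongly convex function $d:\mathbb R^m\to\mathbb R$ whose minimizer on $\mathcal X$ is $x^{(0)}$. Define
$$d^*(w)=\max_{x\in\mathcal X}\{\langle w,x\rangle-d(x)\},\qquad Q=\nabla d^*,\qquad B=\max_{\mathcal X}\|\nabla d\|.$$
The maximum defining $d^*(w)$ is attained at $Q(w)$, so $w-\nabla d(Q(w))\in\mathcal N_{\mathcal X}(Q(w))$. The suboptimality measure of Liu et al. (2022) is the gradient mapping
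$$G_a(x,z)=a^{-1}\big(Q(-z)-Q(-z-\nabla f(x))\big).$$

The first property is a regularized form of the stability estimate of Huang et al. (2017).

**Lemma 1.** *Under Assumption 1, there is $c_0>0$ such that, for all $w,w'$,*
$$\langle w-w',Q(w)-Q(w')\rangle\ge c_0(1+\|w\|)\|Q(w)-Q(w')\|^2,\tag{3}$$
$$\|Q(w)-Q(w')\|\le\frac{\|w-w'\|}{c_0(1+\|w\|)},\tag{4}$$
$$\|Q(w')-v(w)\|\le\frac{2R(B+\|w-w'\|)}{\|w\|}\qquad(w\ne0).\tag{5}$$

*Proof.* Let $x=Q(w)$ and $x'=Q(w')$. Apply Assumption 1 to the normal vectors $w-\nabla d(x)$ and $w'-\nabla d(x')$. Together with strong convexity of $d$, this gives
$$\langle w-w',x-x'\rangle\ge\Big(\frac1a+\frac{\max\{\|w\|-B,0\}}{2R}\Big)\|x-x'\|^2.$$
This proves (3), and (4) follows. For $v=v(w)$, we have $\langle w'-\nabla d(x'),v-x'\rangle\le0$. Hence
$$\frac{\|w\|}{2R}\|v-x'\|^2\le\langle w,v-x'\rangle\le(B+\|w-w'\|)\|v-x'\|,$$
which is (5). ∎

The second property will be applied to an isolated agent.

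**Proposition 1.** *Let $\varphi$ be concave and differentiable on $\mathcal U$, and let*
$$x^{(t)}=Q(-z^{(t)}),\qquad z^{(t+1)}=z^{(t)}+\nabla\varphi(x^{(t)}),$$
*with $z^{(0)}$ arbitrary. If $\nabla\varphi(x^{(0)})\ne0$, then $\|z^{(t)}\|\to\infty$.*

*Proof.* By concavity and monotonicity of $Q$,
$$\varphi(x^{(t+1)})-\varphi(x^{(t)})\le\langle z^{(t+1)}-z^{(t)},x^{(t+1)}-x^{(t)}\rangle\le0.$$
Choose $x'\in\mathcal U$ with $\varphi(x')-\varphi(x^{(0)})=c>0$. The function $\Psi(z)=d^*(-z)+\langle z,x'\rangle$ is convex and Lipschitz, and
$$\Psi(z^{(t+1)})-\Psi(z^{(t)})\ge\langle\nabla\varphi(x^{(t)}),x'-x^{(t)}\rangle\ge\varphi(x')-\varphi(x^{(t)})\ge c.\qquad∎$$

## 4. Distributed Dual Averaging for Concave Optimization

We study the following algorithm without modification.

> **Algorithm 1 (DDA).** Write $x_i^{(t)}=Q(-z_i^{(t)})$ and $g_i^{(t)}=\nabla f_i(x_i^{(t)})$. Start from $\mathbf z^{(0)}=0$ and $\mathbf s^{(0)}=\mathbf g^{(0)}$. For $t\ge0$, set
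> $$\mathbf z^{(t+1)}=P^{(t)}(\mathbf z^{(t)}+\mathbf s^{(t)}),\qquad \mathbf s^{(t+1)}=P^{(t)}\mathbf s^{(t)}+\mathbf g^{(t+1)}-\mathbf g^{(t)}.$$

### 4.1 Analysis setup

Put $\mathbf u=\mathbf s-\mathbf g$. The state $\xi=(\mathbf z,\mathbf u)$ is a Markov chain on the linear space $\mathcal Z=\{(\mathbf z,\mathbf u):\bar u=0\}$. It is driven by the Lipschitz maps
$$F_P(\mathbf z,\mathbf u)=\big(P(\mathbf z+\mathbf u+\mathbf g),\ P\mathbf u+(P-I)\mathbf g\big),\tag{6}$$
where $\mathbf g$ is a bounded function of $\mathbf z$. All results of this section hold for every initial state in $\mathcal Z$.

We have $\bar s=\bar g$ and $\bar z^{(t+1)}=\bar z^{(t)}+\bar g^{(t)}$. Following Duchi et al. (2012), let $y^{(t)}=Q(-\bar z^{(t)})$, and let $\mathbf y^{(t)}$ stack $n$ copies of it.

Define $\Phi(t,k)=P^{(t-1)}\cdots P^{(k)}-J$, with $\Phi(t,t)=I-J$. Unrolling the recursion gives
$$\tilde{\mathbf s}^{(t)}=\Phi(t,0)\mathbf s^{(0)}+\sum_{k=1}^t\Phi(t,k)(\mathbf g^{(k)}-\mathbf g^{(k-1)}),$$
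$$\tilde{\mathbf z}^{(t)}=\Phi(t,0)(\mathbf z^{(0)}+t\mathbf s^{(0)})+\sum_{k=1}^{t-1}(t-k)\Phi(t,k)(\mathbf g^{(k)}-\mathbf g^{(k-1)}).\tag{7}$$
Since $\mathbf u=\tilde{\mathbf s}-\tilde{\mathbf g}$, the quantity $D(\xi)=\|\tilde{\mathbf z}\|+\|\mathbf u\|$ satisfies
$$D(\xi^{(t)})\le C(1+t)\|\Phi(t,0)\|D(\xi^{(0)})+C\sum_{k=0}^t(1+t-k)\|\Phi(t,k)\|.\tag{8}$$

**Lemma 2.** *Under Assumption 4, $\mathbb E\|\Phi(t,k)\|^2\le n\beta^{2(t-k)}$. For each $\epsilon\in(0,1]$, there is an almost surely finite $\Xi_\epsilon$, depending only on the network, such that*
$$\|\Phi(t,k)\|\le\Xi_\epsilon(1+t)^\epsilon\beta^{\epsilon(t-k)/2}\qquad\forall\,0\le k\le t.$$

*Proof.* The first claim follows by applying (2) to each column. Since $\|\Phi(t,k)\|\le1$, the sum
$$\sum_{0\le k\le t}(1+t)^{-2}\beta^{-(t-k)}\|\Phi(t,k)\|^{2/\epsilon}$$
has finite expectation. Let $\Xi_\epsilon$ be this sum raised to the power $\epsilon/2$. ∎

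### 4.2 Rate of convergence

Let $\mathcal E$ be the event that $\liminf_t\|\bar z^{(t)}\|/t>0$.

**Theorem 1.** *Suppose Assumptions 1–4 hold. For every $a>0$ and every proximal function:*

- *i) we have*
$$\lim_{t\to\infty}\mathbb E\Big[n\|G_a(y^{(t)},\bar z^{(t)})\|^2+\|\mathbf x^{(t)}-\mathbf y^{(t)}\|^2+\operatorname{gap}(y^{(t)})\Big]=0;$$
- *ii) almost surely on $\mathcal E$, $\operatorname{gap}(y^{(t)})\to0$ and, for every $\epsilon>0$,*
$$\|G_a(y^{(t)},\bar z^{(t)})\|^2=\mathcal O(t^{-2}),\qquad\|\mathbf x^{(t)}-\mathbf y^{(t)}\|^2=\mathcal O(t^{-4+\epsilon});$$
- *iii) almost surely outside $\mathcal E$, $\mathbf s^{(t)}\to0$.*

**Remark 1.** Part i) contains the convergence conclusion of Liu et al. (2022, Theorem 2), with no condition on $a$. Outside $\mathcal E$, the proof shows that $\nabla f(y^{(t)})\to0$ in probability, so the agents approach the maximizers of $f$. The constants in ii) are random. The proof waits for rare patterns of failures and gives no useful bound on the transient.

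#### Proof of Theorem 1

We first give two lemmas. The first identifies a region from which $\mathcal E$ is likely.

**Lemma 3.** *There is $K$ such that $\mathbb P(\mathcal E)\ge1/2$ for every initial state in the open set*
$$\mathcal V=\{\xi:\|\bar z\|>K(1+D(\xi))^2\}.$$

*Proof.* Let $h(z)=\max_{x\in\mathcal X}\langle z,x^\circ-x\rangle$. Since $x^\circ$ is interior, $c_1\|z\|\le h(z)\le c_2\|z\|$ for some $c_1,c_2>0$. With $v=v(-\bar z^{(t)})$, we have
$$h(\bar z^{(t+1)})\ge h(\bar z^{(t)})+\langle\bar g^{(t)},x^\circ-v\rangle.$$
Concavity and (1) give $\langle\nabla f(v),x^\circ-v\rangle\ge2\kappa$, while (5) gives
$$\|\bar g^{(t)}-\nabla f(v)\|\le C(1+D(\xi^{(t)}))/\|\bar z^{(t)}\|.$$
Hence there is $C_1$ such that $h$ increases by at least $\kappa$ whenever $h(\bar z^{(t)})\ge C_1(1+D(\xi^{(t)}))$.

By (8) and Lemma 2, there is $C_2$ such that, with probability at least $1/2$,
$$1+D(\xi^{(t)})\le C_2(1+D(\xi^{(0)}))\sqrt{1+t}\qquad\forall t.$$
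Choose $K$ so that $c_1Kr^2+\kappa t\ge C_1C_2r\sqrt{1+t}$ for all $r\ge1$ and $t\ge0$. On the above event, induction gives $h(\bar z^{(t)})\ge h(\bar z^{(0)})+\kappa t$ for all $t$. ∎

A *word* is a finite, possibly empty, sequence of matrices in $\mathcal P$. Let $\mathcal B$ be the set of states that no word maps into $\mathcal V$. It is closed, and $F_P(\mathcal B)\subseteq\mathcal B$ for all $P\in\mathcal P$. The next lemma is where link failures enter.

**Lemma 4.** *The set $\mathcal B$ is compact, and $\mathbf s=0$ on $\mathcal B$.*

*Proof.* Let $\mathcal F$ be either $\mathcal T$ or $\mathcal T$ with one edge removed. Let $J_{\mathcal F}$ average over each component of $\mathcal F$. To *sweep* $\mathcal F$ means to apply cyclically the matrices in Assumption 4 ii) for its edges. If $\mathcal F$ has no edges, then $n=2$ and we apply $I$, which belongs to $\mathcal P$ by Assumption 4 i).

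Each of these matrices is symmetric, fixes the range of $J_{\mathcal F}$, and strictly shortens every vector that it does not fix. One cycle is therefore a strict contraction on $\ker J_{\mathcal F}$. The derivation of (8), with $J_{\mathcal F}$ in place of $J$, gives $\omega\in(0,1)$ such that, during a sweep,
$$\|(I-J_{\mathcal F})\mathbf z^{(t)}\|+\|(I-J_{\mathcal F})\mathbf u^{(t)}\|\le C\big(1+\omega^tD(\xi^{(0)})\big).\tag{9}$$
Moreover, $J_{\mathcal F}\mathbf u^{(t)}$ is constant, and $J_{\mathcal F}\mathbf z^{(t)}$ has increments $J_{\mathcal F}(\mathbf u^{(0)}+\mathbf g^{(t)})$.

*Step 1: the mean is small on $\mathcal B$.* Start from $\xi\in\mathcal B$ and sweep $\mathcal T$. After $\mathcal O(\log(2+D(\xi)))$ steps, $D$ is below a constant. The resulting state is not in $\mathcal V$, so its mean $\bar z$ is also bounded by a constant. Since $\bar z$ has bounded increments,
$$\|\bar z\|\le C\log(2+D(\xi))\qquad\forall\xi\in\mathcal B.\tag{10}$$

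*Step 2: each set $\mathcal B\cap\{\|\mathbf u\|\le M\}$ is bounded.* Otherwise, by (10), it contains a sequence of states with $N=\|\tilde{\mathbf z}\|\to\infty$ and $\bar z=\mathcal O(\log N)$. Along a subsequence, $\mathbf z/N\to\mathbf Z$, where $\mathbf Z\ne0$ and $\sum_iZ_i=0$.

Some edge of $\mathcal T$ splits the agents into $S$ and $S^c$ with $\sum_{i\in S}Z_i\ne0$. Indeed, if all these sums vanished, removing leaves one at a time would give $\mathbf Z=0$. Write this sum as $-\mu p$, with $\mu>0$ and $\|p\|=1$.

Delete that edge and sweep the remaining forest for $\lfloor\sqrt N\rfloor$ steps. The two component means of $\mathbf z$ move by $\mathcal O(\sqrt N)$. By (9), uniformly for $N^{1/4}\le t\le\sqrt N$,
$$-\frac{z_i^{(t)}}N\to\frac{\mu p}{|S|}\quad(i\in S),\qquad-\frac{z_i^{(t)}}N\to-\frac{\mu p}{|S^c|}\quad(i\notin S).$$
By (5), the two groups approach $v(p)$ and $v(-p)$. Thus $\bar g^{(t)}\to b_S(p)/n$ uniformly on this range. The final state belongs to $\mathcal B$ and satisfies
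$$\bar z=\sqrt N\,\big(b_S(p)/n+o(1)\big),\qquad D=\mathcal O(N).$$
Since $b_S(p)\ne0$, this contradicts (10).

*Step 3: $\mathbf s=0$ on $\mathcal B$.* Suppose $s_i\ne0$ at a state of $\mathcal B$. Repeatedly apply the matrix $P$ that isolates agent $i$. Its diagonal is positive, so its powers converge geometrically and $\sum_k\|P^k(P-I)\|<\infty$. By (6), $\mathbf u$ stays bounded. By Step 2, so does $\mathbf z$.

However, $u_i$ is constant, and agent $i$ runs the recursion of Proposition 1 with $\varphi=f_i+\langle u_i,\cdot\rangle$. Its initial gradient is $s_i\ne0$, so $z_i$ is unbounded. This is a contradiction.

Consequently, $\mathbf u=-\mathbf g$ is bounded on $\mathcal B$, and Step 2 gives compactness. ∎

We now prove the theorem, in the order iii), ii), i).

iii) We use a standard reachability argument for Markov chains (see Meyn and Tweedie, 2009). Let $H(\xi)$ be the probability of $\mathcal E$ from state $\xi$. By Lévy's zero-one law, $H(\xi^{(t)})\to0$ almost surely outside $\mathcal E$. Fix such a path.

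If $\xi\notin\mathcal B$, one word maps a whole neighborhood of $\xi$ into $\mathcal V$. By Lemma 3, $H$ is bounded away from zero on that neighborhood. Therefore the path has no limit point outside $\mathcal B$, and it eventually avoids $\mathcal V$.

By (8), Lemma 2 and Fatou's lemma, $\liminf_tD(\xi^{(t)})<\infty$ almost surely. Outside $\mathcal V$, a bound on $D$ also bounds $\bar z$. The path thus has a limit point, which lies in $\mathcal B$.

Let $\Lambda\ge1$ be a common Lipschitz constant of the maps $F_P$. By invariance, $\operatorname{dist}(\xi^{(t)},\mathcal B)$ grows by a factor of at most $\Lambda$ per step. If it did not tend to zero, it would lie infinitely often in some interval $[r,\Lambda r]$ with $r>0$. As $\mathcal B$ is compact, this would produce a limit point outside $\mathcal B$. Hence
$$\operatorname{dist}(\xi^{(t)},\mathcal B)\to0,\tag{11}$$
and $\mathbf s^{(t)}\to0$.

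ii) Write $\Delta_t=y^{(t+1)}-y^{(t)}$. On $\mathcal E$, (4) shows that $\Delta_t$ and $G_a(y^{(t)},\bar z^{(t)})$ are $\mathcal O(1/t)$.

Fix a small $\epsilon>0$. By (8) and Lemma 2, $\tilde{\mathbf z}^{(t)}=\mathcal O(t^\epsilon)$. By (4), $\mathbf x^{(t)}-\mathbf y^{(t)}=\mathcal O(t^{\epsilon-1})$, and so $\mathbf g^{(t)}-\mathbf g^{(t-1)}=\mathcal O(t^{\epsilon-1})$. Substituting this into (7) gives $\tilde{\mathbf z}^{(t)}=\mathcal O(t^{2\epsilon-1})$. A second use of (4) yields $\mathbf x^{(t)}-\mathbf y^{(t)}=\mathcal O(t^{2\epsilon-2})$, which proves the rates.

Concavity and (3) now give
$$f(y^{(t+1)})-f(y^{(t)})\le\langle\nabla f(y^{(t)}),\Delta_t\rangle\le-c_0\|\bar z^{(t)}\|\|\Delta_t\|^2+\mathcal O(t^{2\epsilon-3}).$$
Thus $\sum_tt\|\Delta_t\|^2<\infty$. Fix an integer $k\ge2$. By Cauchy–Schwarz, $\sum_{\tau=t}^{kt}\|\Delta_\tau\|\to0$, so
$$\bar z^{(kt)}=\bar z^{(t)}+(k-1)t\big(\nabla f(y^{(t)})+o(1)\big).$$
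Optimality of $y^{(kt)}$ gives $\langle\bar z^{(kt)},y^{(kt)}-x\rangle\le C$ for all $x\in\mathcal X$. Dividing by $(k-1)t$ and using the bounded increments of $\bar z$, we obtain $\limsup_t\operatorname{gap}(y^{(t)})\le C/(k-1)$. Now let $k\to\infty$.

i) For $t>T$,
$$\|\tilde{\mathbf z}^{(t)}\|\le\|\Phi(t,T)\|\|\mathbf z^{(T)}\|+\Big(\sup_{k\ge T}\|\mathbf s^{(k)}\|\Big)\sum_{k=T}^{t-1}\|\Phi(t,k)\|.$$
The last sum has expectation at most $\sqrt n/(1-\beta)$. Let $t\to\infty$ and then $T\to\infty$. By iii), $\tilde{\mathbf z}^{(t)}\to0$ in probability outside $\mathcal E$. Since $\bar g=\bar s$, the same holds for $\mathbf x^{(t)}-\mathbf y^{(t)}$ and $\nabla f(y^{(t)})$.

Together with ii), this shows that the expression in i) tends to zero in probability. It is bounded, so its expectation tends to zero. ∎

## 5. Examples

### 5.1 Principal component analysis

Let $\mathcal X$ be the unit ball, with Euclidean projection $\Pi$. Let
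$$f_i(x)=-\|M_ix\|^2,\qquad A_i=2M_i^TM_i,\qquad d(x)=\|x-x^{(0)}\|^2/(2a).$$
Assumptions 1 and 2 hold, and Assumption 3 becomes
$$\det\Big(\sum_i\pm A_i\Big)\ne0\quad\text{for all choices of signs}.\tag{12}$$
If the $M_i$ have at least $m$ rows in total, then (12) holds for almost all data. Indeed, each determinant is a polynomial in the data, and it is nonzero when the nonzero rows are the $m$ coordinate vectors. The experiment of Liu et al. (2022) has $1500$ rows and $m=500$.

Let $\lambda_1>\dots>\lambda_\ell>0$ be the distinct eigenvalues of $\bar A=n^{-1}\sum_iA_i$, and set $\lambda_{\ell+1}=0$. Write $\mathbf A=\operatorname{diag}(A_1,\dots,A_n)$ and $\mathbf P=P\otimes I_m$.

**Theorem 2.** *Suppose (12) and Assumption 4 hold.*

- *i) For every $a>0$ and every initial state, all agents converge almost surely to a common point $x^*$. Either $x^*=0$, or $x^*$ is a unit eigenvector of $\bar A$ for some $\lambda_k$ and*
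$$\|x_i^{(t)}-x^*\|=\mathcal O\big(t^{-(1-\lambda_{k+1}/\lambda_k)}\big).$$
- *ii) Suppose also that every $P\in\mathcal P$ is symmetric positive definite, and that the initial state has a density on $\mathcal Z$ and is independent of the network. Then $x^*$ is almost surely either zero or a principal eigenvector. It is almost surely a principal eigenvector if*
$$\mathbb E\log\det\big(\mathbf P(\mathbf P+a\mathbf A)\big)>0.\tag{13}$$

**Remark 2.** Condition (13) is a *lower* bound on the step size, and it holds for all sufficiently large $a$. An arbitrarily small random perturbation of the standard initialization suffices in ii). Daneshmand et al. (2020) use a similar initialization to prove saddle avoidance for gradient tracking with small step sizes.

#### Proof of Theorem 2

Put $w_i=x^{(0)}-az_i$, so that $x_i=\Pi(w_i)$ and $y=\Pi(\bar w)$.

i) We first identify $\mathcal B$. Along any word started in $\mathcal B$, we have $\mathbf s=0$. Hence $\mathbf g$ is constant and $\mathbf w$ is simply averaged. Sweeping $\mathcal T$ and passing to the limit gives $A_ix_i=A_iy$ for all $i$. Then $\bar Ay=-\bar s=0$, so $y=\bar w=0$ and $A_iw_i=0$ on $\mathcal B$.

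Next, sweep $\mathcal T$ with one edge removed. In the limit, $A_ip=0$ for every $i$, where $p=\sum_{j\in S}w_j=-\sum_{j\notin S}w_j$. Thus $p=0$ for every tree cut, and $\mathbf w=\mathbf u=0$. By (11), the agents converge to $0$ almost surely outside $\mathcal E$.

On $\mathcal E$, put $\rho_t=\|\bar w^{(t)}\|=\Theta(t)$. From some time $T$ on,
$$\bar w^{(t+1)}=(I+a\bar A/\rho_t)\bar w^{(t)}+r^{(t)},$$
where $\sum_t\|r^{(t)}\|<\infty$ by Theorem 1 ii). Let $\pi_j(t)=\prod_{\tau=T}^{t-1}(1+a\lambda_j/\rho_\tau)$. These products increase with $t$, so solving the recursion in each eigenspace gives
$$\bar w^{(t)}=\sum_j\pi_j(t)c_j+o(1),\qquad\bar Ac_j=\lambda_jc_j.$$
Moreover, $\log\pi_j(t)=a\lambda_j\sum_{\tau=T}^{t-1}\rho_\tau^{-1}+\mathcal O(1)$, and this sum diverges.

Let $k$ be the first index with $c_k\ne0$. Then $\pi_k(t)=\Theta(\rho_t)=\Theta(t)$, and hence $\pi_j(t)=\Theta(t^{\lambda_j/\lambda_k})$. The claim follows with $x^*=c_k/\|c_k\|$, using the consensus rate in Theorem 1 ii).

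ii) We condition on the network sequence and proceed in three steps.

*Step 1: the state has a density at every time.* The map $F_P$ is real analytic off the null set on which some $\|w_i\|=1$. Formula (6) preserves $\bar u$ on the full space of pairs $(\mathbf z,\mathbf u)$, so its Jacobian determinant on $\mathcal Z$ equals
$$\det\begin{pmatrix}\mathbf P(I+\mathbf H)&\mathbf P\\(\mathbf P-I)\mathbf H&\mathbf P\end{pmatrix}=\det\mathbf P\,\det(\mathbf P+\mathbf H),\qquad\mathbf H=\operatorname{diag}\big(aA_i\Pi'(w_i)\big).$$
Within any connected analytic piece, send the vectors $w_i$ that lie outside the ball to infinity. Then $\mathbf H$ tends to a positive semidefinite matrix, and the determinant tends to a positive number. It is therefore nonzero almost everywhere, and preimages of null sets under $F_P$ are null.

*Step 2: the origin.* If $x^*=0$, then $(\mathbf w,\mathbf u)\to0$, and from some time $T$ on its dynamics are linear with $\mathbf H=a\mathbf A$. Under (13), the law of large numbers shows that the determinants of the products of these linear maps tend to infinity. The states at time $T$ that they drive to zero thus form a proper subspace. By Step 1 and a union over $T$, this case has probability zero.

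*Step 3: the other eigenvectors.* Let $e$ be a unit eigenvector with eigenvalue $\lambda<\lambda_1$. Fix a small $\epsilon>0$ and a large $T$. Let $\mathcal W$ be the closed set of states at time $T$ whose trajectories satisfy
$$\|w_i^{(t)}/(a\lambda t)-e\|\le\epsilon\qquad\forall i,\ t\ge T.$$
A trajectory converging to an eigenvector $x^*$ for $\lambda$ satisfies $w_i^{(t)}/t\to a\lambda x^*$. Countably many such sets therefore cover all nonprincipal limits, and it suffices to show that $\mathcal W$ is null.

Suppose two states of $\mathcal W$ have the same $\mathbf u$, and their vectors $z_i$ all differ by the same nonzero principal eigenvector. Denote differences between their trajectories by $\delta$. Since $\Pi'(w)=(I-ww^T/\|w\|^2)/\|w\|$ outside the ball,
$$\delta g_i^{(t)}=\frac1{\lambda t}A_i\big(I-ee^T+\mathcal O(\epsilon)\big)\delta z_i^{(t)}.\tag{14}$$
Apply (7) from time $T$, with $\delta\tilde{\mathbf z}^{(T)}=0$ and $\delta\mathbf s^{(T)}=\delta\mathbf g^{(T)}$. Lemma 2 gives
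$$\|\delta\tilde{\mathbf z}^{(t)}\|\le C\,\Xi_{1/2}\,t^{-1/2}\max_{T\le k<t}\|\delta\mathbf z^{(k)}\|.\tag{15}$$

Write $\delta\bar z^{(t)}=q_t+q_t'$, where $q_t$ is the component in the principal eigenspace. We claim that $\|q_t\|$ increases, $\|q_t'\|\le\|q_t\|$, and $\|\delta\tilde{\mathbf z}^{(t)}\|\le\epsilon\|q_t\|$.

The matrix $\bar A(I-ee^T)$ equals $\lambda_1I$ on the principal eigenspace and has norm at most $\lambda_2$ on its orthogonal complement. If the claim holds up to time $t$, then (14) gives
$$\|q_{t+1}\|\ge\Big(1+\frac{\lambda_1-C\epsilon}{\lambda t}\Big)\|q_t\|,\qquad\|q'_{t+1}\|\le\Big(1+\frac{\lambda_2+C\epsilon}{\lambda t}\Big)\|q_t\|.$$
For $2C\epsilon<\lambda_1-\lambda_2$ and $T$ large, these bounds and (15) complete the induction.

Since $\lambda_1-C\epsilon>\lambda$, the norm $\|q_t\|$ grows faster than linearly. This is impossible, because $\bar z$ has bounded increments. Thus every line in one fixed direction meets $\mathcal W$ at most once, and $\mathcal W$ is null by Fubini's theorem. ∎

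### 5.2 A network without failures

Let $\mathcal X=[-1,1]$, $d(x)=(x-x^{(0)})^2/(2a)$ and $c=11/70$. Take
$$f_1(x)=-(x-c)^2/2,\qquad f_2=\dots=f_n=0.$$
Assumptions 1–3 hold, and the stationary points are $-1$, $c$ and $1$. Use the complete graph with link weights $(1-\beta)/n$. When all links work, the mixing matrix is $P=\beta I+(1-\beta)J$, which is positive definite and satisfies (2).

**Theorem 3.** *Let $\beta>0$ be sufficiently small, $n\ge1+2/\beta^2$ and $a=2n/(\beta(n-1))$. Suppose $P^{(t)}=P$ for all $t$, and $x^{(0)}\in(0.586,0.594)$. Then $y^{(t)}\in[0.58,0.60]$ for all $t$, and agent 1 visits both $-1$ and $1$ in every seven consecutive steps. This remains true if each $f_i'$ is perturbed by at most $\beta/n$ on $\mathcal X$.*

**Remark 3.** If the links of this graph fail independently with any probability in $(0,1)$, then Theorem 1 applies to the unperturbed problem with the same step size and initial point.

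#### Proof of Theorem 3

Write $x_t=x_1^{(t)}$, $\theta_t=x^{(0)}-a\bar z^{(t)}$, $\zeta_t=-a\tilde z_1^{(t)}$ and $\eta=a/n\le\beta$. Then $x_t=\Pi(\theta_t+\zeta_t)$ and $y^{(t)}=\Pi(\theta_t)$. Eliminating $\tilde{\mathbf s}$ gives
$$\zeta_{t+1}=2\beta\zeta_t-\beta^2\zeta_{t-1}+2(x_t-x_{t-1}),\qquad\theta_{t+1}=\theta_t+\eta(x_t-c),$$
with $\zeta_{-1}=\zeta_0=0$ and $x_{-1}=c$. The allowed perturbations add $\mathcal O(\beta)$ to the first equation and $\mathcal O(\eta\beta)$ to the second. All implied constants in this proof are absolute.

For small $\beta$, induction gives $|\zeta_t|\le5$. Therefore
$$x_{t+1}=\Pi\big(\theta_t+2(x_t-x_{t-1})+\mathcal O(\beta)\big).$$

Suppose $x_{t-1}=x_t=1$ and $\theta:=\theta_t\in[0.585,0.595]$. The next seven steps are as follows. The values $\pm1$ in the last row are exact, and the other entries hold up to $\mathcal O(\beta)$.

| $j$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
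|---|---|---|---|---|---|---|---|
| argument of $\Pi$ | $\theta$ | $3\theta-2$ | $5\theta-4$ | $2-5\theta$ | $6-9\theta$ | $8-7\theta$ | $19\theta-10$ |
| $x_{t+j}$ | $\theta$ | $3\theta-2$ | $-1$ | $2-5\theta$ | $6-9\theta$ | $1$ | $1$ |

Hence $x_{t+6}=x_{t+7}=1$ and $\sum_{j=0}^6x_{t+j}=7-10\theta+\mathcal O(\beta)$. Since $7c=1.1$,
$$\theta_{t+7}-0.59=(1-10\eta)(\theta_t-0.59)+\mathcal O(\eta\beta).$$
For small $\beta$, this keeps $\theta_{t+7}$ in $[0.585,0.595]$, so the pattern repeats forever.

Finally, the arguments of $\Pi$ at times $1$ and $2$ are $3x^{(0)}-2c+\mathcal O(\beta)$ and $2-x^{(0)}+\mathcal O(\beta)$. Both exceed $1$, so the pattern starts at $t=2$. ∎

## 6. Conclusion

For generic concave problems with an interior maximizer on a strongly convex set, DDA converges for every step size when links fail at random. Without failures, it can oscillate robustly even on a complete graph. For PCA, a sufficiently large step size and a perturbed initialization give a principal eigenvector almost surely.

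Three questions remain open. The first is to bound the transient. The second is whether condition (13) and the perturbed initialization are needed in Theorem 2. The third is whether robust oscillation can occur for PCA itself on a fixed network, since the cost in Theorem 3 is not centered at the origin.
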